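# On the largest logarithmic potential of Gaussian random matrices with arbitrary covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrices of order $p$ with centred, jointly Gaussian complex entries of unit variance are considered, and $\frac1pE\log|\det|^2$ is maximized over all correlations. For proper (circular) entries the maximum is exactly $\log p-\gamma$, where $\gamma$ is Euler's constant, and all maximizers are found. Without properness the maximum is $\log p-(1+o(1))/(2\log_2p)$ as $p\to\infty$, but it stays below $\log p$ by an absolute constant if every column must be a standard Gaussian vector. In the proper case, under conditions on the row and column covariances, sharp closed form bounds are also obtained for noncentral matrices and for the diagonal of the $QR$ factorization. Consequences for the condensed density of Gaussian pencils are derived.

*Key words:* random determinants, logarithmic potentials, Bartlett decomposition, Hurwitz–Radon matrices

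## Introduction

Let $\mathbf G(z)=\mathbf G_1-z\mathbf G_0$ be a $p\times p$ pencil whose entries have jointly Gaussian real and imaginary parts. Bold letters denote random matrices. The condensed density $h$ of the pencil is the expected normalized counting measure of its generalized eigenvalues. It satisfies
$$h=\frac1{4\pi}\Delta u,\qquad u(z)=\frac1pE\log|\det\mathbf G(z)|^2=\frac1p\sum_{k=1}^pE\log\mathbf R_{kk}^2(z),$$
where $\mathbf G(z)=\mathbf Q(z)\mathbf R(z)$ is the $QR$ factorization.

Barone [1] approximates the potential $u$ by fitting a gamma law to each $\mathbf R_{kk}^2$. His reference case is that of independent standard entries, where $\mathbf R_{kk}^2$ has exactly the gamma law of shape $p-k+1$ [2,3]. He admits every covariance, including improper ones. However, only the means and covariances of the single columns enter [1, Lemma 1]. This is exact for independent columns, whereas the columns of his Hankel pencils are strongly dependent. We therefore ask how far correlations alone can raise the potential above Bartlett's value, and whether properness matters.

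This is a Gaussian form of Hadamard's maximal determinant problem [4]. For a nonzero centred Gaussian matrix $\mathbf N$ of order $p$ put
$$\ell(\mathbf N)=\frac1pE\log|\det\mathbf N|^2,\qquad \delta(\mathbf N)=\log\frac{E\|\mathbf N\|_F^2}{p}-\ell(\mathbf N)\in[0,\infty].$$
We call $\delta$ the deficit. It is scale invariant, and it equals $\log p-\ell$ for entries of unit variance. For independent standard entries it tends to $1$, and for equal columns it is infinite.

We show that the least deficit is $\gamma$ for proper matrices of any order, while without properness it is asymptotic to $1/(2\log_2p)$. In the proper case the same method shows that diagonal noise is extremal for every mean, given a bound on $E\mathbf N\mathbf N^H$ and $E\mathbf N^H\mathbf N$. When these two matrices are scalar and $\mathbf N$ is rectangular, the extremal law behind $\prod_j\mathbf R_{jj}^2$ is geometric rather than gamma.

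We know of no earlier treatment of this extremal problem. Gaussian determinants with independent columns and general means and covariances are studied in [5]. The closest result for arbitrary covariance is due to Mai and Speicher [6]. They replace the Gaussian variables by free semicircular ones and, using the scaling of Gurvits [7], find that the deficit is exactly $1$ for every doubly stochastic covariance. Buchholz [8] bounds the even moments of Gaussian matrix series by scalar ones, but such bounds give no sharp control of the logarithm. Our use of integration by parts follows Tropp's proof of the matrix Khintchine inequality [9], and the convexity bound on divided differences appears in the trace inequalities of Harrell and Stubbe [10].

The matrices which are asymptotically best in the improper case are those of Hurwitz and Radon [11]. Dimension bounds for almost anticommuting unitaries are given in [12,13]. In [12] an error $\varepsilon$ forces a logarithmic dimension of order at least $\varepsilon^{-1/5}$. For determinants we need the right order together with the right constant. We obtain both by following the growth of an entropy, in the spirit of Nayak [14].

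Section 1 contains two general lemmas. The proper case is solved in Section 2 and applied to the condensed density and to Hankel pencils in Section 3. Section 4 treats the improper case. Section 5 deals with matrices whose columns are standard.

## 1. Preliminaries

A centred Gaussian $p\times k$ matrix can be written as a finite sum $\mathbf N=\sum_ix_iA_i$, with fixed complex matrices $A_i$ and independent real standard variables $x_i$. It is *proper* if $E\mathbf N_{ab}\mathbf N_{cd}=0$ for all indices. Equivalently, $\mathbf N=\sum_i\zeta_iA_i$ with independent standard complex variables, $E|\zeta_i|^2=1$. In both forms
$$E\mathbf N\mathbf N^H=\sum_iA_iA_i^H,\qquad E\mathbf N^H\mathbf N=\sum_iA_i^HA_i.$$
A vector is *standard* if its entries are independent and standard.

**Lemma 1.** *In each of the classes of all, of proper, and of real centred Gaussian matrices of order $p$, the deficit attains its minimum. Every minimizer with $E\|\mathbf N\|_F^2=p$ satisfies $E\mathbf N\mathbf N^H=E\mathbf N^H\mathbf N=I$.*

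*Proof.* The covariances of the class with $E\|\mathbf N\|_F^2=p$ form a compact set. On it $\ell$ is the decreasing limit, as $\eta\downarrow0$, of the continuous functions $\frac1pE\log(\eta+|\det\mathbf N|^2)$. So $\ell$ attains its maximum, which is finite, as diagonal matrices show.

At a maximizer $T=E\mathbf N\mathbf N^H$ is invertible and has trace $p$. The matrix $T^{-1/2}\mathbf N$ has the same class and normalization, and
$$\ell(T^{-1/2}\mathbf N)=\ell(\mathbf N)-\tfrac1p\log\det T.$$
This exceeds $\ell(\mathbf N)$ unless $T=I$. The same argument applies on the right. $\Box$

We write $g[x,y]=\int_0^1g'(\theta x+(1-\theta)y)\,d\theta$ for the divided difference. If $g'$ is convex, then
$$g[x,y]\le\tfrac12\big(g'(x)+g'(y)\big),\tag{1}$$
with strict inequality when $g'$ is strictly convex and $x\ne y$.

Let $\mathbf G=M+\mathbf N$ be $p\times k$, $k\le p$, with $M$ fixed and $\mathbf N=\sum\zeta_iA_i$ proper. Let $l_1,\dots,l_p$ and $r_1,\dots,r_k$ be orthonormal bases of left and right singular vectors of $\mathbf G$. Let $\lambda_1,\dots,\lambda_k$ be the squared singular values, and put $\lambda_a=0$ for $a>k$. The weights $c_{ab}=\sum_i|l_a^HA_ir_b|^2$ satisfy
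$$\sum_bc_{ab}=l_a^H(E\mathbf N\mathbf N^H)l_a,\qquad\sum_ac_{ab}=r_b^H(E\mathbf N^H\mathbf N)r_b.\tag{2}$$

**Lemma 2.** *Let $f$ be entire and $g(x)=xf'(x)$, with $f'$ and $g'$ bounded on $[0,\infty)$. Then*
$$E\operatorname{tr}\big[\mathbf N^H\mathbf Gf'(\mathbf G^H\mathbf G)\big]=E\sum_{a\le p,\;b\le k}c_{ab}\,g[\lambda_a,\lambda_b].$$

*Proof.* Put $\varphi_i=\operatorname{tr}[A_i^H\mathbf Gf'(\mathbf G^H\mathbf G)]$. The derivative $\partial/\partial\zeta_i$ sends $\mathbf G$ to $A_i$ and $\mathbf G^H$ to $0$. For $f'(x)=x^n$ we get
$$\frac{\partial\varphi_i}{\partial\zeta_i}=\sum_{j=0}^n\operatorname{tr}\big[A_i^H(\mathbf G\mathbf G^H)^jA_i(\mathbf G^H\mathbf G)^{n-j}\big]=\sum_{a,b}|l_a^HA_ir_b|^2g[\lambda_a,\lambda_b].$$
The equality of the outer terms extends to entire $f$ by power series. Both $\varphi_i$ and this derivative grow at most polynomially, so $E\bar\zeta_i\varphi_i=E\,\partial\varphi_i/\partial\zeta_i$. Summing over $i$ gives the claim. $\Box$

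## 2. Closed form bounds in the proper case

Let $E_1(y)=\int_y^\infty e^{-s}s^{-1}ds$. For $v>0$ consider the entire function
$$f_v(x)=\log v-\gamma+\int_0^{x/v}\frac{1-e^{-s}}{s}\,ds .$$
For $x>0$ it equals $\log x+E_1(x/v)$. By Jensen's formula,
$$E\log|m+\sqrt v\,\zeta|^2=E\log\max(|m|^2,v|\zeta|^2)=f_v(|m|^2).$$

**Theorem 1.** *Let $M$ be a $p\times p$ matrix with singular values $s_j$. Let $\mathbf N$ be centred, Gaussian and proper, with $E\mathbf N\mathbf N^H\preceq vI$ and $E\mathbf N^H\mathbf N\preceq vI$. Then*
$$\log|\det M|^2\le E\log|\det(M+\mathbf N)|^2\le\sum_{j=1}^pf_v(s_j^2).$$
*For every $M$ and $v$ the upper bound is attained by some such $\mathbf N$.*

*Proof.* The function $w\mapsto\log|\det(M+w\mathbf N)|^2$ is subharmonic, and $e^{i\theta}\mathbf N$ has the law of $\mathbf N$. Averaging over $\theta$ gives the lower bound.

Fix $\eta>0$. For $0\le t\le1$ put
$$\mathbf G_t=M+\sqrt t\,\mathbf N,\qquad w=\eta+(1-t)v,\qquad J(t)=E\operatorname{tr}f_w(\mathbf G_t^H\mathbf G_t).$$
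We have $g_w(x)=xf_w'(x)=1-e^{-x/w}$ and $\partial_wf_w(x)=e^{-x/w}/w=g_w'(x)$. All terms grow at most polynomially in $\mathbf N$, so we may differentiate under the expectation. Lemma 2, applied to $\sqrt t\,\mathbf N$, gives for $0<t<1$
$$J'(t)=E\Big[\sum_{a,b}c_{ab}\,g_w[\lambda_a,\lambda_b]-v\sum_ag_w'(\lambda_a)\Big].$$
Here the singular values and vectors are those of $\mathbf G_t$, and $c_{ab}$ is formed with the coefficients of $\mathbf N$. Since $g_w'$ is positive and convex, (1) and (2) give $J'\le0$. As $\log\le f_\eta$,
$$E\log|\det(M+\mathbf N)|^2\le J(1)\le J(0)=\sum_jf_{v+\eta}(s_j^2).$$
Now let $\eta\downarrow0$. Equality holds for $\mathbf N=\sqrt v\sum_j\zeta_jl_jr_j^H$, where $l_j,r_j$ are the singular vectors of $M$. $\Box$

We shall use the identity
$$\log x=\int_0^\infty(e^{-s}-e^{-sx})\frac{ds}{s}.\tag{3}$$
Its integrand has constant sign for each $x$, so it can be averaged over any law with $E\log^+x<\infty$.

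**Theorem 2.** *Every nonzero centred proper Gaussian matrix of order $p$ has $\delta(\mathbf N)\ge\gamma$. Equality holds if and only if $\mathbf N=U\mathbf DV^H$, where $U,V$ are fixed unitary matrices and $\mathbf D$ is diagonal with diagonal entries of equal variance.*

*Proof.* The inequality follows from Lemma 1 and from Theorem 1 with $M=0$, $v=1$. Matrices of the stated form give equality because $E\log|\zeta|^2=-\gamma$.

Conversely, let $\delta(\mathbf N)=\gamma$ and $E\|\mathbf N\|_F^2=p$. By Lemma 1 all sums in (2) equal $1$. Put $L(s)=\frac1pE\operatorname{tr}e^{-s\mathbf N^H\mathbf N}$. Lemma 2 with $g(x)=1-e^{-sx}$, followed by (1), gives $1-L(s)\le sL(s)$. Thus $L(s)\ge(1+s)^{-1}=Ee^{-s|\zeta|^2}$. Since $\ell(\mathbf N)=E\log|\zeta|^2$, (3) forces equality for all $s>0$.

By strictness in (1), $c_{ab}(\lambda_a-\lambda_b)=0$ almost surely. This means $\mathbf N\mathbf N^HA_i=A_i\mathbf N^H\mathbf N$. Comparing coefficients we get $A_jA_m^HA_i=A_iA_m^HA_j$ for all indices. This relation and its adjoint give
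$$A_a^HA_bA_c^HA_d=A_a^HA_dA_c^HA_b=A_c^HA_dA_a^HA_b.$$
So the matrices $A_a^HA_b$ commute. Their family is closed under adjoints, hence one unitary $V$ diagonalizes them all.

Take an invertible $N_0$ in the span of the $A_i$. The columns of $N_0V$ are orthogonal, so $N_0V=UD_0$ with $U$ unitary and $D_0$ positive diagonal. Then $D_0U^HA_iV=V^HN_0^HA_iV$ is diagonal for every $i$. Therefore $U^H\mathbf NV$ is diagonal, and its diagonal entries have variance $1$ because $E\mathbf N^H\mathbf N=I$. $\Box$

*Remark.* A circulant matrix whose first column is a standard complex vector is extremal. All its rows and columns are standard, exactly as in Bartlett's case and in the Hankel matrix of white noise.

We turn to the first $k$ steps of the $QR$ factorization. The hypothesis below holds for the first $k$ columns of any proper matrix of order $p$ whose rows and columns are standard.

**Theorem 3.** *Let $\mathbf N$ be a centred proper Gaussian $p\times k$ matrix, with $q=k/p<1$, $E\mathbf N\mathbf N^H=kI_p$ and $E\mathbf N^H\mathbf N=pI_k$. Then*
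$$L(s):=\frac1kE\operatorname{tr}e^{-s\mathbf N^H\mathbf N}\ge\frac{1-q}{e^{s(p-k)}-q},\qquad s>0,\tag{4}$$
$$\frac1k\sum_{j=1}^kE\log\mathbf R_{jj}^2\le\log(p-k)+(1-q)\sum_{j\ge1}q^{j-1}\log j.\tag{5}$$
*For every $q_0\in(0,1)$ there is a sequence of such matrices with $k/p\to q_0$ along which the difference of the two sides of (5) tends to zero.*

*Proof.* The logarithmic mean
$$\Lambda(\alpha,\beta)=\int_0^1\alpha^\theta\beta^{1-\theta}d\theta=\frac{\alpha-\beta}{\log(\alpha/\beta)}$$
is jointly concave. For $g(x)=1-e^{-sx}$ we have $g[x,y]=s\Lambda(e^{-sx},e^{-sy})$.

By (2) the weights $c_{ab}/(pk)$ sum to one. Averaging with these weights and over $\mathbf N$, the mean of $e^{-s\lambda_a}$ is $1-q+qL$ and that of $e^{-s\lambda_b}$ is $L$. Lemma 2 and Jensen's inequality give
$$1-L\le ps\,\Lambda(1-q+qL,L)=\frac{s(p-k)(1-L)}{\log\big(q+(1-q)/L\big)}.$$
Since $L<1$, this is (4). The right side of (4) is the Laplace transform of the law with mass $(1-q)q^{j-1}$ at $(p-k)j$, $j\ge1$. So (5) follows from (3) and from $\prod_j\mathbf R_{jj}^2=\det\mathbf N^H\mathbf N$.

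For sharpness, let $\mathcal H_m$ be the space of homogeneous polynomials of degree $m$ in $w_1,\dots,w_n$, with orthonormal basis $w^\alpha/\sqrt{\alpha!}$. Let $A_i:\mathcal H_m\to\mathcal H_{m+1}$ be multiplication by $w_i$. Its adjoint is $\partial/\partial w_i$, so
$$\sum_iA_i^HA_i=(m+n)I,\qquad\sum_iA_iA_i^H=(m+1)I.$$
With $k=\dim\mathcal H_m$ and $p=\dim\mathcal H_{m+1}$ we have $k/p=(m+1)/(m+n)$. Hence $\mathbf N=\sqrt{p/(m+n)}\sum\zeta_iA_i$ satisfies the hypotheses.

A unitary change of variables acts unitarily on these spaces and turns $\sum\zeta_iw_i$ into $|\zeta|w_1$. So the eigenvalues of $\mathbf N^H\mathbf N$ are
$$(p-k)\,\frac{|\zeta|^2}{n-1}\,(\alpha_1+1),\qquad|\alpha|=m.$$
Let $m,n\to\infty$ with $k/p\to q_0$. Then $E\log(|\zeta|^2/(n-1))\to0$. The proportion of monomials with $\alpha_1\ge j$ is $\prod_{i=0}^{j-1}\frac{m-i}{m+n-1-i}$, which tends to $q_0^j$. Fatou's lemma gives the reverse of (5) in the limit. $\Box$

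## 3. The condensed density and the Hankel case

Write $\mathbf G(z)=M(z)+\mathbf N(z)$, where the mean $M(z)$ has singular values $s_j(z)$. In this section $\mathbf N(z)$ satisfies the hypotheses of Theorem 1 for each $z$, with a constant $v(z)>0$. If $u_0=\frac1p\log|\det M|^2$ is the noiseless potential, then wherever $M(z)$ is invertible
$$0\le u(z)-u_0(z)\le\frac1p\sum_jE_1\big(s_j^2(z)/v(z)\big).\tag{6}$$

**Corollary 1.** *If $M(z)$ is invertible for $|z-z_0|\le r'$ and $0<r<r'$, then*
$$h\{|z-z_0|\le r\}\le\frac1{2p\log(r'/r)}\ \sup_{|z-z_0|=r'}\sum_jE_1\big(s_j^2(z)/v(z)\big).$$

*Proof.* By Jensen's formula, $2\log(r'/r)$ times the left side is at most the mean of $u$ on $|z-z_0|=r'$ minus $u(z_0)$. The same difference vanishes for the harmonic function $u_0$. Now apply (6). $\Box$

**Corollary 2.** *Let $\mathbf G(z)=M+\mathbf N-zI$, with $\mathbf N$ as in Theorem 1 and $M$ normal with eigenvalues $\xi_j$. Put*
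$$h^*(z)=\frac1{p\pi v}\sum_je^{-|z-\xi_j|^2/v}.$$
*Then $\int\varphi\,dh\le\int\varphi\,dh^*$ for every subharmonic $\varphi\in C^2(\mathbb C)$ such that $\varphi$ and $\nabla\varphi$ grow at most polynomially.*

*Proof.* Here $s_j(z)=|z-\xi_j|$, and the potential of $h^*$ is $u^*=\frac1p\sum_jf_v(|z-\xi_j|^2)$. By (6), $0\le u^*-u\le u^*-u_0$, and the last function has Gaussian decay. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ near $0$, and put $\chi_r(z)=\chi(z/r)$. Then
$$4\pi\int\varphi\chi_r\,d(h^*-h)=\int(u^*-u)\Delta(\varphi\chi_r)\ge\int(u^*-u)(2\nabla\varphi\cdot\nabla\chi_r+\varphi\Delta\chi_r).$$
The right side tends to $0$ as $r\to\infty$. Both measures have all moments, so the claim follows. $\Box$

In this sense no such noise spreads the eigenvalues more than independent noise on each of them, which produces exactly $h^*$.

In the Hankel pencil of [1] the entries of $\mathbf N(z)$ are $\epsilon_{i+j+1}-z\epsilon_{i+j}$, where $\epsilon_k$ is proper white noise of variance $\sigma^2$. Each column has covariance $\sigma^2Z$. Here $Z$ is tridiagonal, with diagonal $1+|z|^2$ and off-diagonal entries $-z$ and $-\bar z$. Since $\mathbf N(z)$ is symmetric and $\|Z\|\le(1+|z|)^2$, Theorem 1 applies for every signal with $v(z)=p\sigma^2(1+|z|)^2$.

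In the absence of signal we can apply Theorem 2 to $Z^{-1/2}\mathbf N(z)$. As $\det Z=\sum_{j=0}^p|z|^{2j}$, we get
$$u(z)\le\log(p\sigma^2)-\gamma+\frac1p\log\sum_{j=0}^p|z|^{2j}.$$
The inequality is strict for $p\ge2$. Indeed the values of an extremal matrix span a space of dimension at most $p$, while Hankel matrices span one of dimension $2p-1$.

## 4. The improper case

Let $\mathbf X=\sum x_iB_i$, where the $B_i$ are Hermitian of order $d$ and $\sum B_i^2=I$. Put $\tau=\frac1d\operatorname{tr}$ and assume that $\delta=-E\tau(\log\mathbf X^2)$ is finite. Let
$$\mathbf S=\operatorname{sgn}\mathbf X,\qquad\Phi(Y)=\sum_iB_iYB_i.$$
On random Hermitian matrices we use the product $\langle\mathbf Y,\mathbf Z\rangle=E\tau(\mathbf Y\mathbf Z)$ and its norm $\|\cdot\|$. The map $\Phi$ is self-adjoint. It is a contraction because $\sum_i\|B_iY\pm YB_i\|_F^2=2\operatorname{tr}(Y^2\pm Y\Phi(Y))$.

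The first step shows that a small deficit forces $\mathbf S$ to lie near the bottom of the spectrum of $\Phi$. The constant $2$ in the statement is essential.

**Lemma 3.** *We have $\|\mathbf X^2-I\|^2\le16\delta$. Moreover there is a random Hermitian $\mathbf F$ with*
$$\|\mathbf F-\mathbf S\|\le\sqrt\delta,\qquad\langle\mathbf F,\mathbf F+\Phi\mathbf F\rangle\le2\delta.$$

*Proof.* Let $\mu_a,e_a$ be the eigenvalues and orthonormal eigenvectors of $\mathbf X$. Define an exchangeable pair $(s,t)$ of real random variables by
$$E\varphi(s,t)=\frac1dE\sum_{a,b,i}|e_a^HB_ie_b|^2\varphi(\mu_a,\mu_b).$$
Then $Ef(s)=E\tau f(\mathbf X)$ and $Ef(s)f(t)=\langle f(\mathbf X),\Phi f(\mathbf X)\rangle$.

For $g\in C^1$, the derivative of $X\mapsto g(X)$ acts in the eigenbasis as entrywise multiplication by $g[\mu_a,\mu_b]$ [15, Th. V.3.3]. If $g'$ grows at most polynomially, Gaussian integration by parts gives
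$$E\,sg(s)=E\,g[s,t].\tag{7}$$
Put $\phi(x)=x^2-1-\log x^2$. Then $\delta=E\phi(s)$ and $\phi(x)\ge(|x|-1)^2$.

Take $g(x)=\operatorname{sgn}(x)(|x|-1)_+^3$ and put $y=(|s|-1)_+$. By (7) and (1), $E(y^3+y^4)\le3Ey^2\le3\delta$. The first claim follows, since $(s^2-1)^2\le4(|s|-1)^2+4(y^3+y^4)$.

Next define
$$f(x)=x,\quad\omega(x)=\tfrac12(1-x^2)\quad(|x|\le1),\qquad f(x)=\tfrac1x,\quad\omega(x)=\tfrac1{|x|}-1\quad(|x|\ge1),$$
and $\mathbf F=f(\mathbf X)$. Since $|f(x)-\operatorname{sgn}x|\le\big||x|-1\big|$, we have $\|\mathbf F-\mathbf S\|\le\sqrt\delta$.

The function $\omega$ is $C^1$. For $g(x)=x\omega(x)$ we have $2g[x,y]=\omega(x)+\omega(y)+(x+y)\omega[x,y]$. So (7) gives
$$-E(s+t)\,\omega[s,t]=2E(1-s^2)\omega(s)\le2\delta.\tag{8}$$
The last step uses $(1-x^2)\omega(x)\le\phi(x)$. For $|x|\le1$ this follows from the Taylor series of the logarithm at $1$. For $x\ge1$ it is the inequality $2\log x\le x-1/x$.

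It remains to prove that
$$(f(x)+f(y))^2\le-2(x+y)\,\omega[x,y].\tag{9}$$
If $|x|,|y|\le1$, both sides equal $(x+y)^2$. If $|x|,|y|\ge1$, the left and right sides are
$$\frac{(x+y)^2}{x^2y^2}\quad\text{and}\quad\frac{2(x+y)^2}{|xy|(|x|+|y|)},$$
and (9) holds because $|x|+|y|\le2|xy|$. By symmetry, the only other case is $x=1/w>1$, $|y|\le1$. Since $3-2w\ge2-w^2$, the right side of (9) is then
$$\frac{1+wy}{1-wy}(3-2w-y^2)\ge\frac{1+wy}{1-wy}(2-w^2-y^2)=(w+y)^2+\frac{2(1-w^2)(1-y^2)}{1-wy}.$$
This proves (9). By (8) and (9), $\langle\mathbf F,\mathbf F+\Phi\mathbf F\rangle=\frac12E(f(s)+f(t))^2\le2\delta$. $\Box$

For positive semidefinite matrices put $H(\rho)=-\operatorname{tr}\rho\log\rho$ and $D(\sigma\|\rho)=\operatorname{tr}\sigma(\log\sigma-\log\rho)$. We use two standard facts [16]. First, $D$ is jointly convex and homogeneous, so
$$D\Big(\sum_a\sigma_a\Big\|\sum_a\rho_a\Big)\le\sum_aD(\sigma_a\|\rho_a).\tag{10}$$
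Second, for complementary orthogonal projections $P_\pm$,
$$D(\sigma\|\rho)\ge\sum_\pm\operatorname{tr}(\sigma P_\pm)\log\frac{\operatorname{tr}(\sigma P_\pm)}{\operatorname{tr}(\rho P_\pm)}.\tag{11}$$
We also write
$$K(a,b)=\frac{1+a}2\log\frac{1+a}{1+b}+\frac{1-a}2\log\frac{1-a}{1-b}.$$

**Lemma 4.** *Let $\rho\succeq0$ be a fixed matrix on $\mathbb C^d\otimes\mathbb C^d$ with $\operatorname{tr}\rho(Y\otimes I)=\tau(Y)$ for all $Y$. Put*
$$\boldsymbol\sigma=(\mathbf X\otimes I)\rho(\mathbf X\otimes I),\qquad\rho'=E\boldsymbol\sigma,\qquad\mathbf O=\mathbf S\otimes\mathbf S^T.$$
*Then*
$$H(\rho')-H(\rho)\ge K(E\operatorname{tr}\boldsymbol\sigma\mathbf O,\;E\operatorname{tr}\rho'\mathbf O)-16\delta.$$

*Proof.* The matrix $\tilde{\boldsymbol\sigma}=\rho^{1/2}(\mathbf X^2\otimes I)\rho^{1/2}$ has the eigenvalues of $\boldsymbol\sigma$, and its mean is $\rho$. Hence
$$H(\rho')-H(\rho)=ED(\boldsymbol\sigma\|\rho')-ED(\tilde{\boldsymbol\sigma}\|\rho).$$
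Apply (11) with $P_\pm=(I\pm\mathbf O)/2$, and then the joint convexity of $\alpha\log(\alpha/\beta)$. This bounds the first term from below by the stated value of $K$.

For the second term put $T_a=\rho^{1/2}(e_ae_a^H\otimes I)\rho^{1/2}$. Then $\operatorname{tr}T_a=1/d$, $\rho=\sum T_a$ and $\tilde{\boldsymbol\sigma}=\sum\mu_a^2T_a$. From (10) we get a case of an inequality of Hiai and Petz [17],
$$D(\tilde{\boldsymbol\sigma}\|\rho)\le\tau(\mathbf X^2\log\mathbf X^2).$$
The expectation of the right side is at most $E\tau(\mathbf X^4-\mathbf X^2)=\|\mathbf X^2-I\|^2\le16\delta$. $\Box$

These two lemmas give the main result of this section.

**Theorem 4.** *The least deficit $\delta_p$ of a centred Gaussian matrix of order $p$ satisfies*
$$\delta_p=\frac{1+o(1)}{2\log_2p}\qquad(p\to\infty).$$
*The same formula holds for the least deficit among real matrices, and among complex matrices all of whose entries have variance one.*

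*Proof.* We begin with the construction. For order $2^r$ there are $m=\max(1,2r)$ signed permutation matrices with $A_i^TA_j+A_j^TA_i=0$ for $i\ne j$ [11]. The matrix $\mathbf N=m^{-1/2}\sum x_iA_i$ satisfies $\mathbf N^T\mathbf N=(|x|^2/m)I$. With $\Psi$ the digamma function, its deficit is
$$\log(m/2)-\Psi(m/2)=1/m+O(m^{-2}).$$
For general $p$ take the direct sum of independent blocks of this kind, following the binary expansion of $p$. Its deficit is the mean of the block deficits, weighted by their orders. The blocks of order below $p/\log^2p$ have total order $O(p/\log^2p)$. So this real matrix has deficit $(1+o(1))/(2\log_2p)$.

Each coefficient of the direct sum has at most one nonzero entry in each column. Hence, if $\mathcal F$ is the unitary Fourier matrix, all entries of $\sqrt p\,\mathcal F\mathbf N$ have variance one. The deficit is unchanged.

It suffices now to bound $\delta_p$ from below. Take a minimizer $\mathbf N$ normalized as in Lemma 1, and put
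$$\mathbf X=\begin{pmatrix}0&\mathbf N\\\mathbf N^H&0\end{pmatrix},\qquad d=2p.$$
Lemmas 3 and 4 apply with $\delta=\delta_p$. We have $\delta>0$, because $\mathbf X^2$ is not almost surely $I$. By the construction, $\delta\to0$.

Put $\hat{\mathbf F}=\mathbf F/\|\mathbf F\|$ and $\varepsilon=2\delta/(1-\sqrt\delta)^2$. Then $\|\hat{\mathbf F}-\mathbf S\|\le2\sqrt\delta$. The spectral measure $\nu$ of $-\Phi$ at $\hat{\mathbf F}$ is a probability on $[-1,1]$, with mean at least $1-\varepsilon$ by Lemma 3. Thus $\nu[-1,0)\le\varepsilon$, and Jensen's inequality for $x_+^j$ gives
$$\langle(-\Phi)^j\hat{\mathbf F},\hat{\mathbf F}\rangle\ge(1-\varepsilon)^j-\varepsilon.\tag{12}$$

Let $\rho_0$ be the projection on the unit vector $d^{-1/2}\operatorname{vec}(I)$. Define the deterministic matrices
$$\rho_{j+1}=\sum_i(B_i\otimes I)\rho_j(B_i\otimes I).$$
By induction $\operatorname{tr}\rho_j(Y\otimes Z^T)=\tau(\Phi^j(Y)Z)$. So Lemma 4 applies to each $\rho_j$, with $\rho'=\rho_{j+1}$. The two arguments of $K$ are
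$$a_j=\langle\Phi^j(\mathbf X^2\mathbf S),\mathbf S\rangle,\qquad b_j=\langle\Phi^{j+1}\mathbf S,\mathbf S\rangle.$$
Since $\|\mathbf X^2\mathbf S-\mathbf S\|\le4\sqrt\delta$, (12) shows that $(-1)^ja_j$ and $(-1)^{j+1}b_j$ are both at least
$$\theta_j=(1-\varepsilon)^{j+1}-\varepsilon-8\sqrt\delta.$$
The function $K$ increases as its arguments move apart, and $K(-a,-b)=K(a,b)$. So whenever $\theta_j>0$,
$$H(\rho_{j+1})-H(\rho_j)\ge\kappa(\theta_j)-16\delta,\qquad\kappa(\theta)=K(\theta,-\theta)=\theta\log\frac{1+\theta}{1-\theta}.$$

Fix $T>0$. For large $p$ we have $\theta_j>0$ for all $0\le j\le T/\varepsilon$. Sum over these $j$, use $0\le H(\rho_j)\le2\log d$, and multiply by $\varepsilon$. The error terms add up to at most $16\delta(T+\varepsilon)$, which tends to zero. Since $\theta_{\lfloor x/\varepsilon\rfloor}\to e^{-x}$, Fatou's lemma gives
$$\liminf_{p\to\infty}\,2\varepsilon\log d\ge\int_0^T\kappa(e^{-x})\,dx.$$
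As $T\to\infty$ the integral tends to $\int_0^1\log\frac{1+\theta}{1-\theta}\,d\theta=2\log2$. Finally $2\varepsilon\log d\sim4\delta_p\log p$, so $\liminf2\delta_p\log_2p\ge1$. $\Box$

## 5. Matrices with standard columns

The columns of a Hurwitz–Radon matrix of large order have a very singular covariance. We now require each column to have the law it has in Bartlett's case, and leave the joint law free. The deficit can then be smaller than $\gamma$, but it cannot tend to zero.

**Theorem 5.** *Let $\mathbf N$ be a centred Gaussian matrix of order $p$, not necessarily proper, each of whose columns is a standard complex vector. Then $\delta(\mathbf N)>10^{-4}$. The same holds for real matrices with standard real columns. For even $p$ there is a complex matrix of this kind with deficit $\gamma+\log2-1<\gamma$.*

*Proof.* The real isomorph $\begin{pmatrix}\Re\mathbf N&-\Im\mathbf N\\\Im\mathbf N&\Re\mathbf N\end{pmatrix}$ has the same deficit as $\mathbf N$, and its columns have covariance $\frac12I$. So we may assume that $\mathbf N$ is real of order $n$, with column covariances $I/n$ and finite deficit $\eta^2$. Put $\tau=\frac1n\operatorname{tr}$ and $\|\mathbf Y\|^2=E\tau(\mathbf Y^T\mathbf Y)$. Since $\phi(x)\ge(|x|-1)^2$, the orthogonal polar factor $\mathbf S$ of $\mathbf N$ satisfies $\|\mathbf N-\mathbf S\|\le\eta$.

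Take independent copies $(\mathbf N_i,\mathbf S_i)$, $0\le i\le3$. For $i\ne j$, the matrix $(\mathbf N_i+\mathbf N_j)/\sqrt2$ has the law of $\mathbf N$. So $\mathbf T=(\mathbf S_i+\mathbf S_j)/\sqrt2$ is within $(1+\sqrt2)\eta$ of a random orthogonal matrix. As $\mathbf T$ has operator norm at most $\sqrt2$, both $\|\mathbf T^T\mathbf T-I\|$ and $\|\mathbf T\mathbf T^T-I\|$ are at most $(1+\sqrt2)^2\eta\le6\eta$. That is,
$$\|\mathbf S_i^T\mathbf S_j+\mathbf S_j^T\mathbf S_i\|\le12\eta,\qquad\|\mathbf S_i\mathbf S_j^T+\mathbf S_j\mathbf S_i^T\|\le12\eta.$$

Put $\mathbf V=\mathbf S_3\mathbf S_2^T\mathbf S_1$ and $\mathbf Y=\mathbf S_3\mathbf S_2^T\mathbf N_1$. Six exchanges of adjacent indices turn $\mathbf S_0^T\mathbf V$ into its transpose. Each changes the sign up to an error $12\eta$, so the two matrices differ by at most $72\eta$. For orthogonal $\mathbf W$ we have $\|\mathbf W\pm\mathbf W^T\|^2=2\pm2E\tau(\mathbf W^2)$. Hence
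$$E\tau\big((\mathbf S_0^T\mathbf V)^2\big)\ge1-2592\eta^2,\qquad E\tau\big((\mathbf S_0^T\mathbf S_1)^2\big)\le-1+72\eta^2.$$
Replacing two factors in each product and using the Cauchy–Schwarz inequality, we get
$$\Theta:=E\tau(\mathbf N_0^T\mathbf Y\mathbf S_0^T\mathbf V)-E\tau(\mathbf N_0^T\mathbf N_1\mathbf S_0^T\mathbf S_1)\ge2-4\eta-2664\eta^2.\tag{13}$$

We now bound $\Theta$ from above. For a fixed matrix $C$ with columns $C_b$, the standard deviation of $\operatorname{tr}C^T\mathbf N$ is at most $\sum_b|C_b|/\sqrt n\le\|C\|_F$. By conditioning on $\mathbf S_2,\mathbf S_3$, also $E(\operatorname{tr}C^T\mathbf Y)^2\le\|C\|_F^2$.

Let $P(\mathbf A,\mathbf B)$ be the array with entries $E\mathbf A_{ab}\mathbf B_{cd}$. Give arrays the Euclidean product divided by $n$, with norm $|\cdot|$. By duality the last two bounds yield
$$|P(\mathbf A,\mathbf B)|\le\|\mathbf B\|\qquad\text{for }\mathbf A\in\{\mathbf N_0,\mathbf N_1,\mathbf Y\}\text{ and every }\mathbf B.$$
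By independence, $\Theta$ is the product of $P(\mathbf Y,\mathbf V)-P(\mathbf N_1,\mathbf S_1)$ with the array obtained from $P(\mathbf N_0,\mathbf S_0)$ by exchanging the indices $b$ and $d$. The latter has norm at most $1$. Therefore
$$\Theta\le|P(\mathbf Y,\mathbf Y)-P(\mathbf N_1,\mathbf N_1)|+2\eta\le\sqrt2+2\eta.$$
In the last step the two arrays have norm at most $1$, and their product is nonnegative because both are positive semidefinite matrices of order $n^2$. This contradicts (13) if $\eta\le10^{-2}$.

For the example take independent Alamouti blocks [18],
$$\mathbf Q_j=\begin{pmatrix}\zeta_j&\zeta_j'\\-\bar\zeta_j'&\bar\zeta_j\end{pmatrix},\qquad\mathbf N=\sqrt{p/2}\;\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_{p/2})\,\mathcal F.$$
For a unit vector $w$, the map $(\zeta_j,\zeta_j')\mapsto\mathbf Q_jw$ is a real linear isometry of $\mathbb C^2$. So every column of $\mathbf N$ is standard. Moreover $\ell(\mathbf N)=\log(p/2)+\Psi(2)$, which gives the stated deficit. $\Box$

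*Remark.* We have not determined the best constant in Theorem 5. The table evaluates the closed formulas for the matrices discussed above at $p=1024$. For independent entries the formula is $\delta=1+\log p-\Psi(p+1)$.

| matrix | proper | standard columns | deficit |
|---|---|---|---|
| independent entries | yes | yes | 0.9995 |
| circulant | yes | yes | 0.5772 |
| Alamouti blocks | no | yes | 0.2704 |
| Hurwitz–Radon | no | no | 0.0508 |
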